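# ASYNCHRONOUS ADMM WITH MULTIPLE MASTERS: A COUNTEREXAMPLE AND A SHORT PROOF FOR A DAMPED VARIANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the convergence theorem stated by Ma, Ren, Giannakis and Haupt for asynchronous hybrid ADMM (AH-ADMM). The theorem is false, so it has no proof at full strength. On a strongly convex scalar problem with four workers and three masters taking turns, every parameter choice allowed by the theorem admits a divergent run. A short proof is then given for a corrected statement. Its main assumptions are a connected network, bounded delays on every link, Lipschitz gradients, a lower-bounded objective, and large enough penalty and proximal parameters. With several masters, the dual step is also damped, and only one master holds a nonsmooth term. The KKT residuals are then square summable, even for nonconvex costs.

*Index Terms*— ADMM, asynchronous optimization, multiple masters, counterexample, nonconvex optimization

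## 1. INTRODUCTION

Suppose that $N$ workers wish to solve

$$\min_{x\in\mathbb R^p}\ F(x):=\sum_{i=1}^N f_i(x)+h(x) \tag{1}$$

where $f_i$ is a smooth, possibly nonconvex cost known to worker $i$, and $h$ is convex. AH-ADMM [1] is a version of the alternating direction method of multipliers in which several masters coordinate overlapping groups of workers without a common clock. Theorem 1 of [1] asserts convergence to Karush–Kuhn–Tucker (KKT) points under deterministic bounded delays. No proof appears in [1], and the assertion turns out to be false. The present paper disproves it and establishes a replacement.

**Related work.** Earlier guarantees concern either one master or a general network.

For one master, nonconvex ADMM was analyzed through descent of the augmented Lagrangian in [2]. The closest result to Theorem 2 below is that of Chang, Hong, Liao and Wang [3]. It allows bounded delays, assumes that $\operatorname{dom}h$ is compact, and refreshes the multipliers before the master step. Step 1 and the single-master case of the proof below follow the ideas of [2, 3].

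For general networks and convex costs, convergence is known for synchronous hybrid ADMM [4] and for randomly activated ADMM [5]. Nonconvex composite problems with deterministic delays can be solved by gradient tracking [6]. Three further ideas are borrowed here: small dual steps [7, 8], the multiplier error used by Yi et al. [9] in a synchronous setting, and comparison of whole sequences in norm, as in small-gain arguments [10]. Disproving convergence through an unstable linear recursion follows the example set for three-block ADMM in [11].

**Contributions.** C1) Theorem 1 of [1] is shown to fail on one fixed convex instance, for all parameters it permits. C2) For any connected network with bounded link delays, square-summable KKT residuals are established under (as1)–(as2) of Sec. 4, with a damped dual step, large enough parameters, and at most one nonsmooth master. C3) The same proof covers a single master without damping.

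Sec. 2 recalls the algorithm and the claim, Sec. 3 gives the counterexample, Sec. 4 proves the corrected theorem, and Sec. 5 concludes.

## 2. ASYNCHRONOUS HYBRID ADMM

### 2.1. Problem formulation

The network is a hypergraph in which master $j\in\{1,\dots,M\}$ serves a nonempty set $\mathcal E_j$ of workers. A pair $(i,j)$ with $i\in\mathcal E_j$ is a *link*. Worker $i$ has $D_i\ge1$ links, and master $j$ has $E_j=|\mathcal E_j|$. Given a splitting $h=\sum_jh_j$, problem (1) on a connected hypergraph becomes

$$\min_{x,z}\ \sum_i f_i(x_i)+\sum_j h_j(z_j)\quad\text{s. to}\quad r:=Ax-Bz=0 \tag{2}$$

where $r$ has one block $r_{ij}=x_i-z_j$ per link. The augmented Lagrangian is

$$L_\rho(x,z,\lambda)=\sum_i f_i(x_i)+\sum_jh_j(z_j)+\lambda^\top r+\frac\rho2\|r\|^2. \tag{3}$$

The KKT conditions are $r=0$ and $0\in\partial_{x,z}L_0(x,z,\lambda)$. The latter means $\nabla f_i(x_i)+\sum_j\lambda_{ij}=0$ for every worker, and $\sum_i\lambda_{ij}\in\partial h_j(z_j)$ for every master.

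### 2.2. The algorithm

At iteration $k$, one master $j_k$ and a set $\mathcal A^k\subseteq\mathcal E_{j_k}$ of workers are *active*, as are the links between them. For $i\in\mathcal A^k$ and $j=j_k$,

$$x_i^{k+1}=\arg\min_{x_i}\ f_i(x_i)+\sum_{m:\,i\in\mathcal E_m}\Big(x_i^\top\lambda_{im}^k+\frac\rho2\|x_i-\hat z_{im}^k\|^2\Big) \tag{4a}$$

$$z_j^{k+1}=\arg\min_{z_j}\ h_j(z_j)+\frac\gamma2\|z_j-z_j^k\|^2+\sum_{m\in\mathcal E_j}\Big(\frac\rho2\|x_m^{k+1}-z_j\|^2-z_j^\top\lambda_{mj}^k\Big) \tag{4b}$$

$$\lambda_{ij}^{k+1}=\lambda_{ij}^k+\eta\,(x_i^{k+1}-z_j^{k+1}). \tag{4c}$$

All other variables are unchanged, and $\hat z_{im}^k$ is worker $i$'s possibly outdated copy of $z_m$. AH-ADMM uses $\eta=\rho$ and $h_j=h/M$.

The master update printed in [1] sums the $x_m^{k+1}$ over $\mathcal A^k$ only, while keeping the weight $E_j$ on $\|z_j\|^2$. It equals (4b) when $\mathcal A^k=\mathcal E_{j_k}$, as in all counterexamples below. Otherwise it need not leave KKT points fixed, so Sec. 4 uses the block minimization (4b).

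### 2.3. The convergence claim

**Claim** ([1, Theorem 1]). *Let every worker be active at least once in any $\tau$ consecutive iterations. Let each $f_i$ be twice differentiable with $L$-Lipschitz gradient, and let $h$ be proper and convex. Then the AH-ADMM iterates converge to limit points satisfying the KKT conditions of (2), whenever*

$$0\le L_\rho(x^0,z^0,\lambda^0)-F^\star<\infty \tag{5}$$

$$\rho>\frac{D_{\min}+L+\sqrt{(D_{\min}+L)^2+8L^2D_{\min}}}{2D_{\min}} \tag{6}$$

$$\gamma\ge\frac{S_m(\tau-1)^2\rho^2-\rho E_{\min}}2. \tag{7}$$

*Here $F^\star$ is the optimal value, $S_m=\max_k|\mathcal A^k|$, $D_{\min}=\min_iD_i$ and $E_{\min}=\min_jE_j$.*

## 3. DIVERGENCE WITH MULTIPLE MASTERS

Take $p=1$, a hub worker $0$, leaf workers $1,2,3$, and masters $\mathcal E_j=\{0,j\}$ for $j=1,2,3$. Set

$$f_0(x)=50x^2,\qquad f_1=f_2=f_3=h=0.$$

The masters take turns, so that $j_k=1+(k\bmod 3)$. Each waits for both of its workers, and no copy is outdated. Thus $L=100$, $\tau=3$, $D_{\min}=1$ and $S_m=E_{\min}=2$. The origin is the only KKT point.

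**Theorem 1.** *On this instance, for every $(\rho,\gamma)$ satisfying (6) and (7), there is an initial point satisfying (5) from which AH-ADMM gives $\|z^k\|\to\infty$. The iterates then have no limit point, and the Claim is false.*

*Proof.* Put $c=3+100/\rho$ and $G=1+\gamma/\rho$. Condition (6) gives $\rho>200$, and (7) gives $G\ge4\rho$. Hence

$$3<c<7/2,\qquad G>800.$$

*Reduction to a polynomial.* Given a real sequence $(Z_k)$, define

$$V_k=Z_{k-3}-Z_k,\quad U_k=-GV_k,\quad X_k=Z_k+U_k-U_{k-3},\quad Y_k=Z_k+V_k-V_{k-3}.$$

We seek a run in which iteration $k$ produces $X_k$ at the hub, $Y_k$ at the active leaf, and $Z_k$ at the active master, with multipliers $\rho U_k$ and $\rho V_k$ on the hub and leaf links. The indices $k=-3,-2,-1$ specify $(z^0,\lambda^0)$.

Update (4c) holds by the definition of $X_k$ and $Y_k$. The optimality conditions of the leaf and the master are

$$Y_k=Z_{k-3}-V_{k-3},\qquad (G-1)(Z_k-Z_{k-3})=U_k+V_k,$$

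and both hold identically. What remains is the hub's condition

$$cX_k=\sum_{l=1}^3(Z_{k-l}-U_{k-l}). \tag{8}$$

It is satisfied by $Z_k=\operatorname{Re}(w^{-k})$ whenever $w$ is a root of the sextic

$$Q(w)=c\big[1+G(1-w^3)^2\big]-(w+w^2+w^3)\big[1-G(1-w^3)\big].$$

Note that $Q(0)\ne0$.

*Some root has $|w|<1$.* Suppose instead that all six roots satisfy $|w_m|\ge1$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\beta=(3-\mathrm i\sqrt3)/2$. Direct expansion gives

$$Q(\omega(1+s))=c-\beta s+(9cG-3G\beta-\beta-1)s^2+O(s^3).$$

The left side equals $c\prod_m(1+t_ms)$, where $t_m=\omega/(\omega-w_m)$. The numbers $\zeta_m=\frac12-t_m$ have

$$\operatorname{Re}\zeta_m=\frac{|w_m|^2-1}{2|w_m-\omega|^2}\ge0.$$

Comparing the coefficients of $s$ and $s^2$ yields

$$\sum_m\zeta_m=3+\frac\beta c,\qquad \sum_m\zeta_m^2=-18G+\frac{6G\beta}c+R,$$

where $R=\frac32+(3\beta+2)/c+\beta^2/c^2$ satisfies $|R|<5$. The first identity gives $\sum_m\operatorname{Re}\zeta_m\le7/2$. The real part of the second then gives

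$$\sum_m(\operatorname{Im}\zeta_m)^2\le\frac{49}4+18G-\frac{9G}c+5\le16G.$$

Its imaginary part gives

$$G<\frac{3\sqrt3\,G}c-5\le2\sum_m\operatorname{Re}\zeta_m\,|\operatorname{Im}\zeta_m|\le28\sqrt G.$$

So $G<784$, a contradiction.

*Divergence.* Choose a root with $0<|w|<1$. The entries of $z^k$ are $Z_{k-1},Z_{k-2},Z_{k-3}$. If $w$ is real, then clearly $\|z^k\|\to\infty$. Otherwise $|\operatorname{Re}\xi|+|\operatorname{Re}(w\xi)|$ is a norm on $\mathbb C\cong\mathbb R^2$, and taking $\xi=w^{1-k}$ gives the same conclusion. Finally, the updates never read $x^0$, and $L_\rho(x,z^0,\lambda^0)\to\infty$ as $\|x\|\to\infty$. Hence $x^0$ can be chosen to satisfy (5). ∎

Theorem 1 shows that raising the thresholds (6) and (7) cannot rescue the Claim. Two other natural amendments also fail.

**Remark 1** (Compact domain, as in [3]). In the same instance, let $h(z)=1-\sqrt{1-(|z|-1)_+^2}$ on $[-2,2]$, and $h=\infty$ elsewhere. The origin is still the only KKT point. The reduction above holds with $U_k=-GV_k+h'(Z_k)/(3\rho)$, so each window $(Z_{-6},\dots,Z_{-1})\in(-2,2)^6$ starts a run that obeys (8) and has $|Z_k|<2$.

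In (8), $Z_{k-6}$ appears linearly with coefficient $(c-1)G\neq0$. Each window of six values is therefore a locally Lipschitz function of the next. If $Z_k\to0$, the recursion is eventually the linear one, and the window lies in its subspace of decaying solutions. This subspace is proper by the proof of Theorem 1. Since locally Lipschitz maps preserve null sets, almost every initial window gives a run that does not converge to the KKT point.

**Remark 2** (Other multiplier updates). Let two masters share one worker with cost $x^2/2$. Give master 1 another $n$ workers with cost $-x^2/2$, and master 2 another $n$ with cost $x^2/2$. Take $h=0$, so that $F(x)=x^2/2$. Let the masters alternate, with full active sets and current copies. Then $\rho=3$ and $\gamma=3(n+1)$ satisfy (6) and (7), and (5) is arranged as before.

When the multipliers within each group of $n$ agree, one round acts on $(z,\lambda)$ as a $6\times6$ matrix. As $n\to\infty$, the shared worker's weight in (4b) vanishes and this matrix tends to a block triangular one. In the limit, $z=z_1$ and the concave workers' multiplier $\lambda$ obey

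$$x^+=\tfrac12(3z-\lambda),\qquad z^+=\tfrac54z-\tfrac1{12}\lambda,\qquad\lambda^+=\tfrac34z-\tfrac14\lambda.$$

This block has the eigenvalue $(1+\sqrt2)/2>1$, so divergent runs exist for large $n$. The argument is unchanged if the shared worker refreshes both of its multipliers, or if the masters act simultaneously. If multipliers are refreshed before the master step, as in [3], the block becomes $z^+=\frac32z-\frac13\lambda$, $\lambda^+=\frac32z-\frac12\lambda$, with the same eigenvalues.

## 4. CONVERGENCE ANALYSIS

The corrected theorem rests on two assumptions.

**(as1)** The hypergraph is connected. Every link is active at least once in any $\tau$ consecutive iterations. Each copy $\hat z_{ij}^k$ equals $z_j^l$ for some $l$ with $\max\{0,k-\tau\}\le l\le k$.

**(as2)** All $h_j$ are closed, proper and convex, and $z_1^0\in\operatorname{dom}h_1$. The functions $f_1,\dots,f_N,h_2,\dots,h_M$ have $L$-Lipschitz gradients, with $L>0$. The objective $F$ is bounded below.

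Any closed proper convex $h$ is accommodated by taking $h_1=h$ and $h_j=0$ for $j\ge2$. The splitting $h_j=h/M$ is allowed if $M=1$ or $\nabla h$ is Lipschitz. Let $\Pi$ be the orthogonal projector onto the range of $[A,B]$.

**Theorem 2.** *There is a constant $\kappa$, depending only on the hypergraph and $\tau$, with the following property. Suppose that (as1)–(as2) hold, that $\rho\ge\kappa L$ and $\gamma\ge\kappa\rho$, and that either*

*(a) $M=1$ and $\eta=\rho$; or*

*(b) $M$ is arbitrary and $\eta=\rho L/\gamma$.*

*Then the iterates (4) satisfy*

$$\sum_{k\ge\tau}\Big(\|r^k\|^2+\operatorname{dist}^2\big(0,\partial_{x,z}L_0(x^k,z^k,\lambda^k)\big)\Big)<\infty \tag{9}$$

*and every limit point is a KKT point of (2). If $F$ also has bounded sublevel sets, then $(x^k,z^k,\Pi\lambda^k)$ is bounded, and the distance from $(x^k,z^k,\lambda^k)$ to the KKT set tends to zero.*

The proof compares two quantities: the total primal descent $d^2$ and the total dual ascent $a^2$ of $L_\rho$.

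### 4.1. Notation

Put $\varepsilon=\kappa^{-1/2}\le1/2$, so that $L/\rho\le\varepsilon^2$, $\rho/\gamma\le\varepsilon^2$ and $\eta\le\rho$. The letter $C$ denotes constants depending only on the hypergraph and $\tau$, and $\varepsilon$ is chosen small relative to them. For a horizon $n$, the symbol $O(1)$ denotes a constant that may depend on everything except $n$.

Let $P_k$ be the coordinate projector onto the active links, so that $\lambda^{k+1}-\lambda^k=\eta P_kr^{k+1}$. Define nonnegative numbers by

$$d_k^2=\rho\|x^{k+1}-x^k\|^2+\gamma\|z^{k+1}-z^k\|^2,\qquad a_k^2=\eta\|P_kr^{k+1}\|^2,$$

and $d^2=\sum_{k<n}d_k^2$, $a^2=\sum_{k<n}a_k^2$. For a vector sequence $v$, write $[v]=(\sum_{k=1}^n\|v^k\|^2)^{1/2}$. The triangle inequality gives

$$\|v^k\|\le\sum_{l=k-2\tau}^{k-1}c_l\ \text{ for all }k\ge2\tau\quad\Longrightarrow\quad[v]\le2\tau\Big(\sum_{l<n}c_l^2\Big)^{1/2}+O(1). \tag{10}$$

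Collect the smooth variables in $y=(x,z_2,\dots,z_M)$, with cost $\phi(y)=\sum_if_i(x_i)+\sum_{j\ge2}h_j(z_j)$. Let $\bar y=(z_1,\dots,z_1)$ have the same size as $y$. Let $K$ be $[A,-B]$ with the columns of $z_1$ deleted. Then

$$r=K(y-\bar y),$$

so $\Pi$ projects onto the range of $K$. Connectivity makes $K$ injective. Hence $\|y-\bar y\|\le C\|r\|$, and $\|v\|\le C\|K^\top v\|$ for $v$ in the range of $K$. Finally, define the multiplier error

$$\mu=\Pi\lambda+K(K^\top K)^{-1}\nabla\phi(\bar y),\qquad\text{so that}\quad K^\top\mu=K^\top\lambda+\nabla\phi(\bar y). \tag{11}$$

### 4.2. Proof of Theorem 2

**Step 1: descent.** The objective in (4a) is strongly convex with modulus $\rho D_i-L\ge\rho/2$. As a function of $x_i$, $L_\rho(\cdot,z^k,\lambda^k)$ equals this objective plus $\rho x_i^\top\sum_j(\hat z_{ij}^k-z_j^k)$ and a constant. The worker updates therefore change $L_\rho$ by at most

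$$-\frac\rho4\|x^{k+1}-x^k\|^2+C\varepsilon\,d_k\sum_{l=\max\{0,k-\tau\}}^{k-1}d_l.$$

Update (4b) lowers $L_\rho$ by at least $\frac\gamma2\|z^{k+1}-z^k\|^2$, and (4c) raises it by exactly $a_k^2$.

On the other hand, the Lipschitz continuity of $\nabla\phi$ and (11) give, for small $\varepsilon$,

$$L_\rho\ge F(z_1)+\mu^\top r+\frac\rho2\|r\|^2-\frac L2\|y-\bar y\|^2\ge F(z_1)+\mu^\top r+\frac\rho4\|r\|^2\ge F(z_1)-\frac{\|\mu\|^2}\rho.$$

Summing the changes over $k<n$ yields

$$F(z_1^n)+\Big(\frac14-C\varepsilon\Big)d^2\le a^2+\frac{\|\mu^n\|^2}\rho+O(1). \tag{12}$$

**Step 2: residuals.** Let $k\ge\tau$. Each link was active at some $l\in[k-\tau,k-1]$, after which its residual had norm at most $a_l/\sqrt\eta$. Each later iteration $m$ changes that residual by at most $Cd_m/\sqrt\rho$. By (10) and $\eta\le\rho$,

$$[r]\le C(a+d)/\sqrt\eta+O(1). \tag{13}$$

Next, for each worker or master, let $l\in[k-\tau,k-1]$ be its last active iteration. Its optimality condition at that iteration shows that the following blocks form an element $g^k\in\partial_{x,z}L_\rho(x^k,z^k,\lambda^k)$:

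$$g_{x_i}^k=\sum_j\big(\lambda_{ij}^k-\lambda_{ij}^l+\rho(\hat z_{ij}^l-z_j^k)\big),$$

$$g_{z_j}^k=-\gamma(z_j^{l+1}-z_j^l)-\sum_i\big(\lambda_{ij}^k-\lambda_{ij}^l+\rho(x_i^k-x_i^{l+1})\big).$$

Set $g^k=0$ for $k<\tau$. Since $\|\lambda^{m+1}-\lambda^m\|=\sqrt\eta\,a_m$ and $\rho\le\gamma$, (10) gives

$$[g]\le C(\sqrt\eta\,a+\sqrt\gamma\,d)+O(1). \tag{14}$$

**Step 3: the ascent is small.** We show in both cases that

$$a^2+\|\mu^n\|^2/\rho\le C\varepsilon d^2+O(1). \tag{15}$$

*Case (a).* Here $y=x$ and $K=I$. Put $b^k=\lambda^k+\nabla\phi(x^k)$. If $l$ is the last active iteration of worker $i$ before $k$, then (4a) and (4c) give $b_i^k=\rho(\hat z_{i1}^l-z_1^{l+1})$. By (10), $[b]\le C\varepsilon\sqrt\rho\,d+O(1)$. Moreover,

$$\sqrt\rho\,a_k=\|\lambda^{k+1}-\lambda^k\|\le\|b^{k+1}\|+\|b^k\|+Ld_k/\sqrt\rho,$$

so $a\le C\varepsilon d+O(1)$. By (13), also $\|\mu^n\|\le[b]+L[r]\le C\varepsilon\sqrt\rho\,d+O(1)$. Squaring these two bounds gives (15).

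*Case (b).* Put $\delta=\sqrt{L/\rho}\le\varepsilon$. The choice of $\eta$ gives

$$\sqrt{\eta\gamma}=\delta\rho,\qquad\eta\le L\le\delta\rho,\qquad L/\sqrt\gamma=\delta\sqrt\eta.$$

For $k\ge\tau$, the $y$-part of $g^k$ is $K^\top(\mu^k+\rho r^k)+\nabla\phi(y^k)-\nabla\phi(\bar y^k)$. As $\mu^k+\rho r^k$ lies in the range of $K$, its norm is at most $C(\|g^k\|+L\|r^k\|)$. So (13) and (14) imply

$$[\mu+\rho r]\le C\delta\rho\,\frac{a+d}{\sqrt\eta}+O(1),\qquad[\mu]\le C\rho\,\frac{a+d}{\sqrt\eta}+O(1). \tag{16}$$

By (11), $\mu^{k+1}-\mu^k$ differs from $\eta\Pi P_kr^{k+1}$ by a vector of norm at most $CLd_k/\sqrt\gamma=C\delta\sqrt\eta\,d_k$. Write $\mu^{k+1}=(\mu^{k+1}+\rho r^{k+1})-\rho r^{k+1}$ and use $\Pi\mu^{k+1}=\mu^{k+1}$ to obtain

$$\begin{aligned}\tfrac12\|\mu^{k+1}\|^2-\tfrac12\|\mu^k\|^2&\le(\mu^{k+1})^\top(\mu^{k+1}-\mu^k)\\&\le-\rho a_k^2+\sqrt\eta\,a_k\|\mu^{k+1}+\rho r^{k+1}\|+C\delta\sqrt\eta\,d_k\|\mu^{k+1}\|.\end{aligned}$$

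Sum over $k<n$, divide by $\rho$, and apply Cauchy–Schwarz and (16):

$$a^2+\frac{\|\mu^n\|^2}{2\rho}\le C\delta(a+d)^2+O(1)(1+a+d)\le C\varepsilon(a^2+d^2)+O(1).$$

For small $\varepsilon$, the term $C\varepsilon a^2$ is absorbed on the left, which gives (15).

**Step 4: conclusion.** Combining (12) and (15) gives, for small $\varepsilon$,

$$F(z_1^n)+d^2/8\le O(1).$$

Since $F$ is bounded below, $d$ is bounded uniformly in $n$. By (15), (13) and (14), so are $a$, $\|\mu^n\|$, $[r]$ and $[g]$. The vector $g^k-\rho[A,-B]^\top r^k$ belongs to $\partial_{x,z}L_0(x^k,z^k,\lambda^k)$, which proves (9). Limit points are KKT points because each $\nabla f_i$ is continuous and each $\partial h_j$ has a closed graph.

If $F$ has bounded sublevel sets, then $z_1^n$ is bounded. So is $y^n$, because $r^n\to0$, and so is $\Pi\lambda^n$, by (11). The KKT conditions and (9) involve $\lambda$ only through $\Pi\lambda$. Hence all limit points of the bounded sequence $(x^k,z^k,\Pi\lambda^k)$ are KKT points, and its distance to the KKT set tends to zero. Adding $(I-\Pi)\lambda^k$ to the multiplier leaves that distance unchanged. ∎

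### 4.3. Comparison with the Claim

Theorem 2 is not the Claim at full strength. It bounds delays per link, uses different thresholds, and gives convergence to the KKT set, not necessarily to a single point. For that last conclusion it needs bounded sublevel sets. For $M>1$, it also changes the dual step and allows only one nonsmooth master. It does retain nonconvex costs, arbitrary connected topologies and deterministic schedules, and it needs no second derivatives.

The proximal threshold of [1] remains usable: if $\tau\ge2$ and $\rho\ge2\kappa+E_{\min}$, then (7) implies $\gamma\ge\kappa\rho$. If the worker–master incidence graph is a tree, as for one master or the network of Sec. 3, then $K$ is square and $\Pi=I$. The boundedness conclusion then covers the entire multiplier sequence.

## 5. CONCLUSIONS

The convergence theorem stated for AH-ADMM fails on a convex quadratic problem with three masters, for every parameter choice it permits. Under (as1)–(as2) and with large enough $\rho$ and $\gamma$, the dual step $\eta=\rho L/\gamma$ makes the KKT residuals square summable, and a single master needs no damping. Whether damping suffices when a nonsmooth $h$ is split equally among several masters is not settled here.
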